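# CUTTING OFF EVERY NONREDUNDANT COVER IN GENERALIZED SET COVERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the generalized set covering problem, Pato & Paixão (1989) derived a cutting plane that eliminates a given nonredundant cover and keeps all cheaper covers, under a condition that seldom holds. We remove that condition by admitting larger coefficients or a short disjunction, and we determine exactly how much of either is needed in the worst case. Assume positive integer costs. Let κ be the largest number of tight rows covered by a column, and γ the largest cost per tight row, rounded up, among the columns in use. Every nonredundant cover is eliminated by a disjunction of q inequalities with coefficients in {0,…,B} whenever $(B+1)^q\ge\kappa\gamma$. Thus one inequality with coefficients below κγ suffices, and so do $\lceil\log_2\kappa\gamma\rceil$ alternative covering constraints with 0-1 coefficients. The threshold is best possible for every κ and γ. Unless P = NP, no polynomial algorithm lowers it to $(\kappa\gamma)^{1-\varepsilon}$, even if it may return a better cover instead of a cut. We also obtain a single 0-1 cut, at least as strong as the original one, under a strictly weaker hypothesis.

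**Key Words:** cutting planes, conditional bounds, disjunctive inequalities, generalized set covering problem

## 1. Introduction

The generalized set covering problem (GSCP) is the integer program

$$
\begin{array}{llll}
\text{(GSCP)} & \min & \sum_{j\in N} c_j x_j & \\
& \text{s. to} & \sum_{j\in N_i} x_j \geq b_i & (i\in M) \qquad (1) \\
& & 0 \leq x_j \leq h_j \text{ and integer} & (j\in N) \qquad (2)
\end{array}
$$

where $N_i\subseteq N$ is the set of columns that cover row $i$. We write $M_j=\{i\in M: j\in N_i\}$. All $b_i$, $h_j$ and $c_j$ are positive integers; positive rational costs can be scaled to this form. A solution of (1)-(2) is a *cover*. It is *nonredundant* if none of its components can be decreased without losing feasibility.

The model arises in crew scheduling. It contains the multicovering problem, where all $h_j=1$, and the set covering problem, where also all $b_i=1$.

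For set covering, Balas (1980) and Balas & Ho (1980) used conditional bounds to derive a covering constraint that eliminates the current nonredundant cover and keeps every better one. Hall & Hochbaum (1992) extended this to multicovering. The extension to the GSCP is Theorem 2 of Pato & Paixão (1989). It requires, for each of certain columns, a tight row in which every other variable lies at one of its bounds. Their procedure produced no cut on any of 34 scheduling instances, and they proposed the search for a less restrictive hypothesis. They also observed that the cut may leave other covers of the same value. We know of no later weakening of their hypothesis.

General integer programming tools do not fill the gap. The bound on the objective function, written as a "≥" constraint, has negative coefficients. The cut of Dantzig (1959) applies at a vertex of the linear relaxation, and a nonredundant cover need not be one. Disjunctions of bounds on single variables [Achterberg (2007)] apply at any point, but may have as many terms as there are variables.

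In this paper we eliminate *every* nonredundant cover, with no further hypothesis and without a dual solution. This cannot always be done by one inequality with 0-1 coefficients, so one must accept larger coefficients or several alternatives. We find the exact worst-case trade-off between the two. The upper bound is Theorem 3, and the matching lower bound is Theorem 5.

Our starting point is a combination of the rows with the bound on the objective. This device is classical: see the surrogate constraints of Geoffrion (1969) and the proof constraints of Witzig, Berthold & Heinz (2017). What we add is a choice of multipliers that always yields a violated inequality with small nonnegative coefficients, its decomposition into a short disjunction, and the lower bounds.

The rest of this section gives notation and a first example. Section 2 derives a weak inequality and shows that it already improves the theorem of Pato & Paixão. Section 3 contains the main theorem and a facet property. Section 4 proves the lower bounds, section 5 gives numerical examples, and section 6 closes with some remarks.

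We write $x(W)=\sum_{j\in W}x_j$, and similarly $u(M_j)$. The $j$-th unit vector is $e_j$. Throughout, $\tilde x$ is a cover and $z_u\le c\tilde x$ is an integer, normally the best known value. A cover $x$ is *improving* if $cx<z_u$, that is, $cx\le z_u-1$. Put

$$
Z=\{j:\tilde x_j=0\},\qquad H=\{j:\tilde x_j=h_j\},\qquad F=N-Z-H,\qquad T=\{i:\tilde x(N_i)=b_i\}.
$$

The rows in $T$ are *tight*. Let $d_j=|M_j\cap T|$. A row that is not tight has slack at least 1, so $\tilde x$ is nonredundant if and only if $d_j\ge1$ for all $j\notin Z$. For such a cover define

$$
\kappa=\max_{j\in N}d_j,\qquad \gamma=\max_{j\notin Z}\lceil c_j/d_j\rceil . \tag{3}
$$

Thus $\kappa\le|M|$ and $\gamma\le\max_jc_j$.

Let $q$ and $B$ be positive integers. A *$(q,B)$-cut* for $\tilde x$ is a family of vectors $\pi^1,\dots,\pi^q\in\{0,\dots,B\}^N$ such that every improving cover satisfies

$$
\bigvee_{l=1,\dots,q}\big(\pi^lx\ \ge\ \pi^l\tilde x+1\big). \tag{4}
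$$

The cover $\tilde x$ violates every term. Nothing is lost by fixing the right-hand sides in this way, since any right-hand side that excludes $\tilde x$ gives an inequality at least as strong on integer vectors. A term with $\pi^l=0$ is void and can be dropped. If all terms are void, there is no improving cover. For $B=1$ each remaining term has the form (1). The cuts of Balas and of Pato & Paixão are $(1,1)$-cuts.

Now consider the instance

$$
\min\ 3x_1+2x_2+x_3\quad\text{s. to}\quad x_1+x_2+x_3\ge3,\qquad x_1,x_2,x_3\in\{0,1,2\},
$$

with $\tilde x=[1\ 1\ 1]$ and $z_u=6$. The covers $[0\ 2\ 1]$ and $[1\ 0\ 2]$ are improving. An inequality $x(W)\ge\tilde x(W)+1$ keeps the first only if $2\in W$, and the second only if $2\notin W$. So no $(1,1)$-cut exists. However, subtracting $3x_1+2x_2+x_3\le5$ from three times the row gives $x_2+2x_3\ge4$, which is a $(1,2)$-cut. It implies that $x_2\ge2$ or $x_3\ge2$, which is a $(2,1)$-cut.

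## 2. Weak Inequality

For a vector $u\ge0$ of row multipliers, define

$$
w_j=\max\{0,\ u(M_j)-c_j\}\qquad(j\in N). \tag{5}
$$

We do not require $u$ to be dual feasible.

**Theorem 1.** Let $u\ge0$ and let $w$ be given by (5).

(a) Every improving cover satisfies

$$
wx\ \ge\ ub-z_u+1. \tag{6}
$$

(b) Let $x$ be a cover such that $x(N_i)=b_i$ whenever $u_i>0$, and $u(M_j)\ge c_j$ whenever $x_j>0$. Then $x$ satisfies (6) if and only if it is improving.

(c) Suppose that $\tilde x$ violates (6). Let $\pi^1,\dots,\pi^q\in\{0,\dots,B\}^N$ and $\mu_1,\dots,\mu_q\ge0$, and suppose that $\bar w=\sum_l\mu_l\pi^l$ satisfies

$$
w_j\le\bar w_j\ \ (j\in Z),\qquad w_j=\bar w_j\ \ (j\in F),\qquad w_j\ge\bar w_j\ \ (j\in H). \tag{7}
$$

Then $\pi^1,\dots,\pi^q$ form a $(q,B)$-cut.

**Proof.** For every cover $x$,

$$
wx\ \ge\ \sum_{j\in N}\big(u(M_j)-c_j\big)x_j\ =\ \sum_{i\in M}u_i\,x(N_i)-cx\ \ge\ ub-cx .
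$$

This gives (a). Under the assumptions of (b), both inequalities hold with equality. Then (6) reads $cx\le z_u-1$, which proves (b).

For (c), let $x$ be a cover violating (4). By integrality, $\pi^l(x-\tilde x)\le0$ for all $l$. The difference $x_j-\tilde x_j$ is nonnegative on $Z$ and nonpositive on $H$. Hence (7) gives

$$
w(x-\tilde x)\le\bar w(x-\tilde x)\le0 .
$$

So $x$ also violates (6), and by (a) it is not improving. ◊

We first apply (6) to cuts of the form $x(W)\ge1$. In our notation, the hypothesis of Theorem 2 of Pato & Paixão (1989) provides the following objects.

- **(P1)** A vector $\tilde u\ge0$, zero outside $T$, such that $\tilde v_j=\max\{0,\tilde u(M_j)-c_j\}$ is zero outside $H$. The reduced costs are $\tilde r_j=c_j-\tilde u(M_j)+\tilde v_j$.
- **(P2)** Columns $j(1),\dots,j(p)$ with $\rho_k=\tilde r_{j(k)}>0$ and $\sum_k\rho_k\tilde x_{j(k)}\ge z_u-(\tilde ub-\tilde vh)$.
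- **(P3)** Rows $i(k)\in T\cap M_{j(k)}$ with $N_{i(k)}\cap F\subseteq\{j(k)\}$. This is their restrictive condition (18).
- **(P4)** Sets $Q_k$ with $j(k)\in Q_k\subseteq N_{i(k)}$ and $\sum_{k:\,j\in Q_k}\rho_k\le\tilde r_j$ for all $j\in N$.

Their cut is $x(\overline W)\ge1$, where $\overline W=\bigcup_k(N_{i(k)}-Q_k-H)$.

Let $z^0$ be the optimal value of the linear relaxation of the GSCP with $x_j=0$ for all $j\in Z$.

**Theorem 2.** (a) If $z^0>z_u-1$, then some $u\ge0$ satisfies

$$
ub-\sum_{j\notin Z}w_jh_j>z_u-1. \tag{8}
$$

For any such $u$, put $W=\{j\in Z:w_j>0\}$. Then every cover satisfying (6) has $x(W)\ge1$. In particular, $x(W)\ge1$ is a $(1,1)$-cut.

(b) If (P1)-(P4) hold, then $z^0\ge z_u$, and $u$ can be chosen in (a) so that $W\subseteq\overline W$.

**Proof.** The linear program defining $z^0$ is bounded and has the feasible solution $\tilde x$. By duality, $z^0$ is the maximum of the left-hand side of (8) over $u\ge0$. If (8) holds and a cover $x$ satisfies (6), then $x\le h$ gives $\sum_{j\in Z}w_jx_j>0$. Hence $x(W)\ge1$, while $\tilde x(W)=0$. This proves (a).

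For (b), take $u=\tilde u+\sum_k\rho_ke_{i(k)}$. Then

$$
u(M_j)-c_j=\tilde v_j-\tilde r_j+\sum_{k:\,j\in N_{i(k)}}\rho_k ,
$$

so (P4) gives

$$
w_j\ \le\ \tilde v_j+\sum_{k:\,j\in N_{i(k)}-Q_k}\rho_k\qquad(j\in N). \tag{9}
$$

For $j\in Z-\overline W$, the right-hand side of (9) is zero by (P1). Hence $W\subseteq\overline W$. It is also zero for $j\in F$, because then $j\in N_{i(k)}$ forces $j=j(k)\in Q_k$. Using (9) on $H$, where $h_j=\tilde x_j$, we get

$$
ub-\sum_{j\notin Z}w_jh_j\ \ge\ \tilde ub-\tilde vh+\sum_k\rho_k\big(b_{i(k)}-\tilde x(N_{i(k)}-Q_k)\big).
$$

Row $i(k)$ is tight, so the expression in parentheses equals $\tilde x(Q_k)\ge\tilde x_{j(k)}$. By (P2), the right-hand side is at least $z_u$. ◊

The hypothesis $z^0>z_u-1$ is tested by one linear program, and section 5 shows that it is strictly weaker than (P1)-(P4). It always holds when $\tilde x$ is nonredundant and $F=\emptyset$, as in set covering and multicovering. Indeed, every feasible point of that linear program then satisfies $x\le\tilde x$, and the tight rows force $x=\tilde x$. It fails in the example of section 1.

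## 3. Strong Inequality

We now assume only that $\tilde x$ is nonredundant. This assumption is necessary when $z_u=c\tilde x$: if $\tilde x-e_j$ is a cover, then it is improving and satisfies no term of (4).

Call an integer vector $u$ a *price vector* if

$$
0\le u_i\le\gamma\ \ (i\in T),\qquad u_i=0\ \ (i\notin T),\qquad u(M_j)\ge c_j\ \ (j\notin Z). \tag{10}
$$

**Theorem 3.** Let $\tilde x$ be any nonredundant cover. Then a price vector exists. For every price vector $u$, with $w$ given by (5), the following statements hold.

(a) The coefficients of (6) are integers with $0\le w_j\le\kappa\gamma-1$. This inequality keeps every improving cover. It eliminates $\tilde x$, together with every other non-improving cover that vanishes on $Z$ and satisfies the rows of $T$ with equality.

(b) Let $(B+1)^q\ge\kappa\gamma$, and expand the coefficients in base $B+1$:

$$
w_j=\sum_{l=1}^q(B+1)^{l-1}\pi^l_j,\qquad\pi^l_j\in\{0,\dots,B\}. \tag{11}
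$$

Then $\pi^1,\dots,\pi^q$ form a $(q,B)$-cut. In particular, $\tilde x$ is eliminated by a disjunction of at most $\lceil\log_2\kappa\gamma\rceil$ constraints of the form (1).

**Proof.** Set $u_i=\gamma$ on $T$ and $u_i=0$ elsewhere. For $j\notin Z$, definition (3) gives $u(M_j)=\gamma d_j\ge c_j$. So this is a price vector.

Now let $u$ be any price vector. For every $j\in N$ we have $u(M_j)\le\gamma d_j\le\kappa\gamma$ and $c_j\ge1$. Hence $0\le w_j\le\kappa\gamma-1$. Validity of (6) is Theorem 1(a). By (10), a cover that vanishes on $Z$ and satisfies the rows of $T$ with equality meets the assumptions of Theorem 1(b). So it violates (6) unless it is improving. This applies to $\tilde x$, since $c\tilde x\ge z_u$, and (a) follows.

Since $w_j<(B+1)^q$, the expansion (11) exists. Condition (7) holds with equality for $\mu_l=(B+1)^{l-1}$. Theorem 1(c) now gives (b). ◊

Constant prices are not always the best choice. The following procedure completes any starting vector to a price vector. The start may be zero, or a dual solution that has been rounded down, capped at $\gamma$ and set to zero outside $T$.

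```
procedure DIGITS ( input: GSCP, nonredundant cover x̃, q and B with (B+1)^q ≥ κγ,
                          integer u with 0 ≤ u_i ≤ γ on T and u_i = 0 outside T ;
                   output: inequality (6) and a (q,B)-cut )
    * prices *
    for j ∈ N-Z do
        Δ ← max{0, c_j - u(M_j)}
        for i ∈ M_j ∩ T do
            δ ← min{Δ, γ - u_i} ; u_i ← u_i + δ ; Δ ← Δ - δ
        enddo
    enddo
    * coefficients *
    compute w by (5) and π^1,...,π^q by (11)
end DIGITS
```

After column $j$ is processed, either $\Delta=0$ or all its tight rows have price $\gamma$. In both cases $u(M_j)\ge c_j$, and prices never decrease afterwards. So the procedure cannot fail. Its number of arithmetic operations is linear in $\sum_i|N_i|+q|N|$.

Fewer terms may suffice when the coefficients on $F$ are small. By Theorem 1(c), it is enough to expand $w_j$ for $j\in F$, with zero digits elsewhere, and to add the term $x(Z)\ge1$ with multiplier $\max_jw_j$.

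Theorem 3(a) addresses the difficulty of covers with equal value. The same argument bounds the number of inequalities needed to remove all non-improving nonredundant covers, independently of $b$ and $h$.

**Corollary.** For $R\subseteq M$, take $u_i=\max_jc_j$ on $R$ and $u_i=0$ elsewhere. A nonredundant cover is improving if and only if it satisfies all the resulting $2^{|M|}$ inequalities (6).

**Proof.** Improving covers satisfy them by Theorem 1(a). Let $x$ be nonredundant and let $R$ be its set of tight rows. Every column used by $x$ covers a row of $R$, so Theorem 1(b) applies to $x$ and this $R$. ◊

Balas (1980) and Pato & Paixão (1989, Theorem 3) proved a facet property for their cuts, which have right-hand side 1. It extends to every nonvoid term of a $(q,1)$-cut, whatever its right-hand side. As in their work, the polyhedron does not include the upper bounds.

**Theorem 4.** Let $\tilde x$ be a cover and $\emptyset\ne W\subseteq N$. Then $x(W)\ge\tilde x(W)+1$ defines a facet of

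$$
P=\operatorname{conv}\{x\in\mathbb Z_+^N:\ x\text{ satisfies (1) and }x(W)\ge\tilde x(W)+1\}.
$$

**Proof.** Fix $j_0\in W$. The points $\tilde x+e_j$ $(j\in W)$ and $\tilde x+e_{j_0}+e_k$ $(k\notin W)$ belong to $P$ and satisfy the inequality with equality. Subtracting $\tilde x+e_{j_0}$ from the others gives the $|N|-1$ linearly independent vectors $e_j-e_{j_0}$ $(j\in W-\{j_0\})$ and $e_k$ $(k\notin W)$. The point $\tilde x+2e_{j_0}\in P$ satisfies the inequality strictly. So $P$ has dimension $|N|$ and the face has dimension $|N|-1$. ◊

## 4. Lower Bounds

The bounds in this section apply to all $(q,B)$-cuts, however they are derived. We take $z_u=c\tilde x$. The counting step in the next lemma is the usual one for separating systems [Rényi (1961)].

**Lemma.** Let $j_1,\dots,j_K$ be distinct columns. Suppose that for all $s>t$ some improving cover satisfies $x\le\tilde x+e_{j_s}-e_{j_t}$. Then every $(q,B)$-cut has $(B+1)^q\ge K$.

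**Proof.** Given $s>t$, such a cover satisfies some term $l$ of (4). Since $\pi^l\ge0$,

$$
1\le\pi^l(x-\tilde x)\le\pi^l_{j_s}-\pi^l_{j_t}.
$$

Hence the $K$ vectors $(\pi^1_{j_s},\dots,\pi^q_{j_s})\in\{0,\dots,B\}^q$ are distinct. ◊

**Theorem 5.** For all positive integers $\kappa$ and $\gamma$, there is a GSCP with a nonredundant cover having these parameters, for which a $(q,B)$-cut exists if and only if $(B+1)^q\ge\kappa\gamma$. In this instance all $h_j=2$, and every column covers consecutive rows.

**Proof.** Let $M=\{1,\dots,\kappa\}$. There are two kinds of columns.

- For $1\le t\le\kappa$ and $0\le s\le\gamma-1$, column $(t,s)$ covers rows $1,\dots,t$ and costs $\gamma-s$.
- For $i\in M$, column $[i]$ covers only row $i$ and costs $\gamma$.

Put $b_i=|N_i|$ and $\tilde x_j=1$ for all $j$. All rows are tight, so $\tilde x$ is nonredundant. Its parameters (3) are $\kappa$ and $\gamma$.

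Order the $\kappa\gamma$ columns $(t,s)$ lexicographically. For $(t,s)>(t',s')$ let

$$
x=\tilde x+e_{(t,s)}-e_{(t',s')}-\sum_{t'<i\le t}e_{[i]} .
$$

Every row remains tight and $0\le x\le h$. Moreover,

$$
c\tilde x-cx=(t-t')\gamma+(s-s')\ge1,
$$

because either $t=t'$ and $s>s'$, or $t>t'$ and $s-s'\ge1-\gamma$. The Lemma applies with $K=\kappa\gamma$ and gives the necessity. Sufficiency is Theorem 3. ◊

So the values $\kappa\gamma-1$ and $\lceil\log_2\kappa\gamma\rceil$ in Theorem 3 cannot be reduced even by one. In particular, a single 0-1 cut is guaranteed by the values of $\kappa$ and $\gamma$ exactly when $\kappa\gamma\le2$.

In that instance, better covers are easy to find. One might therefore hope for a procedure that either improves $\tilde x$ or returns a much simpler cut. The next theorem excludes this.

**Theorem 6.** Fix $0<\varepsilon\le1/2$. Consider instances with all $h_j\le2$, given with a nonredundant cover $\tilde x$ such that $(\kappa\gamma)^{1-\varepsilon}\ge2$. It is NP-hard to distinguish between the following cases:

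(i) $\tilde x$ is optimal, so that $(q,B)$-cuts exist for all $q$ and $B$;

(ii) there is no $(q,B)$-cut with $(B+1)^q\le(\kappa\gamma)^{1-\varepsilon}$.

Consequently, unless P = NP, no polynomial algorithm returns, on all these instances, either an improving cover or a $(q,B)$-cut with $(B+1)^q\le(\kappa\gamma)^{1-\varepsilon}$.

**Proof.** Deciding whether a graph $G=(V,E)$ has an independent set of size $k$ is NP-complete [Karp (1972)]. By deleting isolated vertices and adjusting $k$, we may assume that $G$ has none. An independent set then has at most $|E|$ and fewer than $|V|$ vertices. So we may also assume $2\le k\le|E|$ and $k<|V|$.

Put $a=\lceil1/\varepsilon\rceil$ and $K=|E|^a$. For each $t=1,\dots,K$, introduce

- a variable $y_t\in\{0,1,2\}$ of cost $t(k-1)$;
- variables $\xi_{t\alpha}\in\{0,1\}$ $(\alpha\in V)$, each of cost 1.

The rows are

$$
\xi_{t\alpha}+\xi_{t\beta}+\sum_{\tau=t}^Ky_\tau\ \ge\ K-t+3\qquad(1\le t\le K,\ \{\alpha,\beta\}\in E), \tag{12}
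$$

$$
\sum_{\alpha\in V}\xi_{t\alpha}\ \ge\ |V|-k\qquad(1\le t\le K). \tag{13}
$$

For fixed $\varepsilon$, this GSCP has polynomial size.

Let $\tilde x$ be the all-ones vector. Its tight rows are exactly the rows (12). The column of $y_t$ covers $t|E|$ of them, and that of $\xi_{t\alpha}$ covers between 1 and $|E|$. Hence $\tilde x$ is nonredundant, $\kappa=K|E|$ and $\gamma=1$. Since $a\ge2$ and $\varepsilon(a+1)>1$, we have $1\le(a+1)(1-\varepsilon)<a$. Therefore

$$
2\le(\kappa\gamma)^{1-\varepsilon}<K. \tag{14}
$$

For an integer vector $x=(y,\xi)$ within the bounds, define

$$
\sigma_t=\sum_{\tau=t}^K(y_\tau-1),\qquad D_t=\{\alpha\in V:\xi_{t\alpha}=0\}.
$$

The rows (12) say that every edge has at most $\sigma_t$ endpoints in $D_t$. The rows (13) say that $|D_t|\le k$. Since $\sum_t\sigma_t=\sum_tt(y_t-1)$, we also have

$$
cx-c\tilde x=\sum_{t=1}^K\big((k-1)\sigma_t-|D_t|\big). \tag{15}
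$$

Suppose that $G$ has no independent set of size $k$, and let $x$ be a cover. Each $\sigma_t$ is nonnegative by (12), and there are three possibilities.

- If $\sigma_t=0$, then $D_t=\emptyset$, as $G$ has no isolated vertex.
- If $\sigma_t=1$, then $D_t$ is independent, so $|D_t|\le k-1$.
- If $\sigma_t\ge2$, then $(k-1)\sigma_t\ge2k-2\ge k\ge|D_t|$.

Every term of (15) is thus nonnegative, and case (i) holds.

Suppose instead that $I$ is an independent set of size $k$. Given $s>t$, modify $\tilde x$ by setting $y_s=2$, $y_t=0$, and $\xi_{\tau\alpha}=0$ for $t<\tau\le s$ and $\alpha\in I$. Then $\sigma_\tau=1$ and $D_\tau=I$ for $t<\tau\le s$. For all other $\tau$, we have $\sigma_\tau=0$ and $D_\tau=\emptyset$. The new vector is a cover, and by (15) it costs $c\tilde x-(s-t)$. The Lemma applies to the columns of $y_1,\dots,y_K$, so every $(q,B)$-cut has $(B+1)^q\ge K$. By (14), case (ii) holds.

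Finally, an algorithm as in the statement must return a cut in case (i) and a cover in case (ii). It would therefore distinguish the two cases. ◊

A $(1,1)$-cut exists in case (i) and does not exist in case (ii). So deciding its existence is coNP-hard. Unless P = NP, no hypothesis that can be checked in polynomial time is both necessary and sufficient for a single 0-1 cut.

## 5. Example

Take the instance of Pato & Paixão (1989), with costs doubled to make them integers:

$$
\begin{array}{ll}
\min & 4x_1+4x_2+2x_3+3x_4+4x_5\\
\text{s. to} & x_2+x_3+x_5\ge4,\qquad x_1+x_4+x_5\ge2,\qquad x_2+x_4+x_5\ge6,
\end{array}
$$

with $h=[1\ 2\ 4\ 4\ 4]$, $\tilde x=[0\ 2\ 2\ 4\ 0]$ and $z_u=24$. Their weak and strong inequalities are $x_2+x_5\ge2$ and $x_5\ge1$.

Here $T=\{1,3\}$, $\kappa=2$ and $\gamma=3$. Starting from their dual solution, which becomes $[0\ 0\ 3]$, the procedure DIGITS returns $u=[2\ 0\ 3]$. Then $w=[0\ 1\ 0\ 0\ 1]$ and $ub=26$, so (6) is

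$$
x_2+x_5\ge3 .
$$

Since $x_2\le2$, this single 0-1 cut implies both earlier inequalities. It also eliminates the cover $[0\ 1\ 2\ 4\ 1]$ of value 24, which satisfies both of them.

To see that Theorem 2 is a strict improvement, consider

$$
\begin{array}{ll}
\min & 2x_1+2x_2+2x_3+x_4\\
\text{s. to} & x_1+x_2+x_4\ge2,\qquad x_2+x_3+x_4\ge2,\qquad x_1+x_3+x_4\ge2,
\end{array}
$$

with all $h_j=2$, $\tilde x=[1\ 1\ 1\ 0]$ and $z_u=6$. As $H=\emptyset$, condition (P1) for the fourth column gives $\tilde u_1+\tilde u_2+\tilde u_3\le1$. Thus $\tilde ub\le2$, and (P2) requires $p\ge1$. But every row contains two columns of $F$, so (P3) fails, whichever dual solution is used. On the other hand, $u=[1\ 1\ 1]$ gives $w=[0\ 0\ 0\ 2]$ and satisfies (8). Theorem 2 yields the cut $x_4\ge1$.

## 6. Remarks

Theorem 3 eliminates every nonredundant cover of a GSCP with positive integer costs, and Theorem 5 shows that its trade-off between coefficients and terms is exact in the worst case. With unit costs and 36 rows, for instance, six alternative 0-1 constraints always suffice, whatever the number of columns.

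The two extreme forms of the cut have different uses. Inequality (6) needs no branching, but its coefficients may take the problem outside the class GSCP. It is also implied by the linear relaxation together with $cx\le z_u-1$, so its purpose is to remove covers while keeping nonnegative coefficients.

The 0-1 disjunction stays within the class. It gives a finite branching method: find a nonredundant cover, update $z_u$, and create one subproblem for each nonvoid term. Each subproblem is a GSCP with fewer covers than its parent, and no improving cover is lost. We have not tested either form computationally.

Theorems 5 and 6 concern the elimination of a prescribed cover. We leave open whether one can always find in polynomial time either an improving cover or a $(1,1)$-cut for *some* cover. A positive answer would give a finite pure cutting plane method for the GSCP that uses only constraints of the form (1).

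## References

T. Achterberg (2007), "Conflict analysis in mixed integer programming", *Discrete Optimization*, vol. 4, pp. 4-20.

E. Balas (1980), "Cutting planes from conditional bounds: A new approach to set covering", *Mathematical Programming Study*, vol. 12, pp. 19-36.

E. Balas and A. Ho (1980), "Set covering algorithms using cutting planes, heuristics, and subgradient optimization: A computational study", *Mathematical Programming Study*, vol. 12, pp. 37-60.

G. B. Dantzig (1959), "Note on solving linear programs in integers", *Naval Research Logistics Quarterly*, vol. 6, pp. 75-76.

A. M. Geoffrion (1969), "An improved implicit enumeration approach for integer programming", *Operations Research*, vol. 17, pp. 437-454.

N. G. Hall and D. S. Hochbaum (1992), "The multicovering problem", *European Journal of Operational Research*, vol. 62, pp. 323-339.

R. M. Karp (1972), "Reducibility among combinatorial problems", in *Complexity of Computer Computations*, R. E. Miller and J. W. Thatcher (eds.), Plenum Press, pp. 85-103.

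M. V. Pato and J. M. P. Paixão (1989), "Cutting planes from conditional bounds for generalized set covering problems", *Investigação Operacional*, vol. 9, no. 1, pp. 13-21.

A. Rényi (1961), "On random generating elements of a finite Boolean algebra", *Acta Scientiarum Mathematicarum (Szeged)*, vol. 22, pp. 75-81.

J. Witzig, T. Berthold and S. Heinz (2017), "Experiments with conflict analysis in mixed integer programming", in *Integration of AI and OR Techniques in Constraint Programming (CPAIOR 2017)*, Springer; arXiv:1611.07887.
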